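\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Acl}{A_{\pi,\mathrm{cl}}}
\DeclareMathOperator{\Proj}{Proj}

\title{Partially Observed Population Dynamics Control\\ by Parameter Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online control of a linear system whose state and control are probability vectors and whose state is seen only through a linear measurement. \citet{lu2025} gave a regret bound of $\tilde O(L\tau^4d_x^8\sqrt T)$ for this problem against $\tau$-mixing linear dynamic controllers. Their argument projects the control onto the simplex and then has to account for that projection through a convex extension of the cost.

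We give a short proof of their theorem that projects the \emph{parameter} instead. In each round, the parameters that produce a valid control form a known convex set, and this set contains an exact representation of every comparator. The basic inequality of projected gradient descent then pays for the constraint and for the memory of the system at once. No extension of the cost, truncation of the history, or case analysis is needed. The controller runs in polynomial time and has regret at most $128L\tau^2\sqrt{d_xd_yT}$.
\end{abstract}

\section{Introduction}

In online non-stochastic control \citep{agarwal2019}, a controller faces arbitrary disturbances and convex costs, and is compared with the best policy in hindsight. \citet{golowich2024} brought this viewpoint to \emph{population dynamics}. There the state is a distribution and cannot be driven to zero, so the comparators are required to mix rather than to stabilize. \citet{lu2025} treated the partially observed case. Their main result (Theorem~18 there) is the existence of a controller with $\tilde O(\sqrt T)$ regret against mixing linear dynamic controllers. This paper gives an elementary and self-contained proof of that result, with a better bound.

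\paragraph{Problem setting.}
Write $\Delta^d$ for the probability simplex in $\R^d$ and $\mathbb S^{m,n}$ for the column-stochastic $m\times n$ matrices. We abbreviate $\Delta=\Delta^{d_x}$ and let $v=\one/d_x$ be the uniform distribution.

\begin{definition}[Partially observable simplex LDS]
The system is specified by $A,B\in\mathbb S^{d_x,d_x}$, $C\in\mathbb S^{d_y,d_x}$, $\alpha\in[0,1]$, an initial state $x_1\in\Delta$, and sequences $\gamma_t\in[0,1]$ and $w_t\in\Delta$. Under controls $u_t\in\Delta$ it follows
\[
x_{t+1}=(1-\gamma_t)\big[(1-\alpha)Ax_t+\alpha Bu_t\big]+\gamma_tw_t,\qquad y_t=Cx_t .
\]
\end{definition}

The controller knows $A,B,C,\alpha$. In round $t$ it sees $y_t$ and $\gamma_t$, chooses $u_t\in\Delta$, and then receives a convex function $c_t$ and pays $c_t(y_t,u_t)$. It is not shown $x_t$ or $w_t$. Let $x_t(\pi),y_t(\pi),u_t(\pi)$ be the trajectory of a policy $\pi$ under the same $x_1,(\gamma_t),(w_t)$. The regret against $\pi$ is
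\[
\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\big[c_t(y_t,u_t)-c_t(y_t(\pi),u_t(\pi))\big].
\]

\paragraph{Technical challenges.}
The standard method writes the control as $u_t=Mz_t$, where $z_t$ collects signals that do not depend on the controls, and learns $M$. Two things stand in its way here.
\begin{itemize}
\item \textbf{Feasibility.} The vector $Mz_t$ may leave the simplex, and its projection is not linear in $M$. \citet{lu2025} use a Minkowski projection and a matching extension of the cost. They then need regularity estimates for both, and must carry truncation and projection errors through the analysis.
\item \textbf{Memory.} Old controls affect the present cost, and $A$ itself need not mix. The earlier proofs split into cases according to the mixing time of $A$, and use a perturbation argument to bound $\alpha$ from below when $A$ mixes slowly.
\end{itemize}

\paragraph{Results and techniques.}
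Theorem~\ref{thm:main} gives regret $128L\tau^2\sqrt{d_xd_yT}$. For $d_y\le d_x$ this implies the bound $\tilde O(L\tau^4d_x^8\sqrt T)$ of \citet{lu2025}. The proof rests on two observations.
\begin{enumerate}
\item \textbf{Project the parameter.} The vector $z_t$ is known before $u_t$ is chosen, so we can project $M$ onto $\{M:Mz_t\in\Delta\}$. We discount old signals instead of discarding them, so each comparator is represented exactly and lies in all these sets. The projections may move $M$ far, but every move is paid for by a decrease in the squared distance to the comparator.
\item \textbf{Use positivity.} A closed loop dominates the uncontrolled part $(1-\alpha)A$ of the dynamics coordinate by coordinate. So if one closed loop mixes, then $((1-\alpha)A)^\tau$ contracts differences of distributions, whatever $\alpha$ and $A$ are.
\end{enumerate}

\paragraph{Related works.}
Controls that are linear in counterfactual observations come from \citet{simchowitz2020}. Generating those observations with a feasible default policy, and using mixing to show that a comparator's response to them decays, are ideas of \citet{lu2025}. Our Lemmas~\ref{lem:signal} and~\ref{lem:rep} are shortened forms of those steps. That a mixing comparator limits the memory of the system was found by \citet{golowich2024}, and Lemma~\ref{lem:memory} proves this by a different argument. We know of no proof of the partially observed theorem other than the original one.

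The learning step is the projected gradient descent of \citet{zinkevich2003}, with memory charged to movement as in \citet{anava2015}. Keeping the negative square in its one-step inequality is familiar from optimistic methods \citep{rakhlin2013}, and is done for losses with memory by \citet{abdullah2026}. Projection onto changing sets that contain the comparator appears in constrained online learning \citep{hutchinson2025}. In control, \citet{zhou2023} project a feedback gain onto changing safe sets and obtain a dynamic regret bound that depends on their variation. For a scalar storage system, \citet{asgari2026} relate clipping the control to projecting the parameter. Untruncated histories are used by \citet{kumar2023}, with weighted norms, and by \citet{xu2026}, who reduces fully observed control with unconstrained inputs to learning with switching costs. No result of these papers is assumed in our proofs.

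\paragraph{Organization.}
Section~\ref{sec:ogd} states the gradient descent lemma. Section~\ref{sec:control} gives the theorem and the controller, and Section~\ref{sec:markov} derives the Markov case. The appendix contains the complete proof of the theorem.

\section{Gradient Descent on Changing Sets}\label{sec:ogd}

\paragraph{Motivation.}
Once the costs are linearized, the regret in round $t$ will be a sum of terms $\langle V_{t,i},M_{t-i}-M^\star\rangle$, one for each past parameter. We need to bound such sums when the feasible set changes arbitrarily between rounds. Throughout, $\Proj$ is the Euclidean projection. Matrices carry the Frobenius inner product and norm $\|\cdot\|$, and $\|\cdot\|_{1\to1}$ is the largest $\ell_1$ norm of a column.

\subsection{Key Property}

\begin{lemma}[Regret on changing sets]\label{lem:ogd}
Let $\M_1,\dots,\M_{T+1}$ be closed convex sets of matrices that all contain $M^\star$. For $0\le i<t\le T$ let $\|V_{t,i}\|\le\kappa_i$, where $\sum_{i\ge0}(i+1)\kappa_i\le S$. Fix $\eta>0$ and set
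\[
V_t=\sum_{i=0}^{t-1}V_{t,i},\qquad M_1=\Proj_{\M_1}(0),\qquad M_{t+1}=\Proj_{\M_{t+1}}(M_t-\eta V_t).
\]
Then
\[
\sum_{t=1}^T\sum_{i=0}^{t-1}\langle V_{t,i},M_{t-i}-M^\star\rangle\le\frac{\|M^\star\|^2}{2\eta}+\frac{\eta S^2T}{2}.
\]
\end{lemma}

The sets need not be bounded or nested, and they may depend on earlier iterates.

\subsection{Application to Control}

We use the sets $\M(z)=\{M:Mz\in\Delta\}$ with $z\ne0$. Projecting onto one takes a single projection onto the simplex and a rank-one correction, as in passive-aggressive updates \citep{crammer2006}:
\begin{equation}\label{eq:proj}
\Proj_{\M(z)}(M)=M+\frac{(\Proj_\Delta(Mz)-Mz)\,z^\top}{\|z\|_2^2}.
\end{equation}
Indeed, every $M'\in\M(z)$ has $\|M'-M\|\,\|z\|_2\ge\|M'z-Mz\|_2\ge\|\Proj_\Delta(Mz)-Mz\|_2$, and the right side of \eqref{eq:proj} lies in $\M(z)$ and attains equality. This formula is needed only for the running time.

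\section{Controlling against Dynamic Policies}\label{sec:control}

Our assumption on the costs is implied by that of \citet{lu2025}, who also require $c_t$ to be a function of $y$ plus a function of $u$.

\begin{assumption}[Lipschitz convex costs]\label{asm}
Each $c_t:\Delta^{d_y}\times\Delta\to\R$ is convex and satisfies $|c_t(y,u)-c_t(y',u')|\le L(\|y-y'\|_1+\|u-u'\|_1)$.
\end{assumption}

Such a function has, at every point, a subgradient with all entries in $[-L,L]$. One can take any subgradient of its convex $L$-Lipschitz extension $p\mapsto\min_{p'}\{c_t(p')+L\|p-p'\|_1\}$.

\begin{definition}[Simplex-LDC]\label{def:ldc}
A \emph{simplex linear dynamic controller} is a tuple of real matrices $\pi=(A_\pi,B_\pi,C_\pi,D_\pi)$ such that $A_\pi s+B_\pi y\in\Delta$ and $C_\pi s+D_\pi y\in\Delta$ for all $s\in\Delta$, $y\in\Delta^{d_y}$. Starting from $s_1=v$, it plays and updates by
\[
u_t=C_\pi s_t+D_\pi y_t,\qquad s_{t+1}=(1-\gamma_t)(A_\pi s_t+B_\pi y_t)+\gamma_tv .
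\]
\end{definition}

Under $\pi$, the pair $\xi_t=(x_t(\pi),s_t)$ lies in $\X=\Delta\times\Delta$ and satisfies\footnote{Definition~15 of \citet{lu2025} displays factors $1-\alpha$ and $\alpha$ in front of $A_\pi$ and $B_\pi$. Their closed-loop matrix (Definition~16) and their analysis (Section~4.4 and Appendix~D.1) absorb these factors into the matrices and use exactly \eqref{eq:loop}. We do the same.}
\begin{equation}\label{eq:loop}
\xi_{t+1}=(1-\gamma_t)\Acl\,\xi_t+\gamma_t(w_t,v),\qquad
\Acl=\begin{bmatrix}(1-\alpha)A+\alpha BD_\pi C&\alpha BC_\pi\\ B_\pi C&A_\pi\end{bmatrix}.
\end{equation}
The matrix $\Acl$ maps $\X$ into $\X$.

\begin{definition}[Mixing simplex-LDC]\label{def:mix}
For an integer $\tau\ge1$, the class $\Pi_\tau$ consists of the simplex-LDCs for which some $\xi^\star\in\X$ satisfies $\|\Acl^\tau\xi-\xi^\star\|_1\le1/4$ for all $\xi\in\X$.
\end{definition}

Since $\Acl\X\subseteq\X$, this class contains every simplex-LDC with mixing time at most $\tau$. Mixing times are integers, so a real $\tau\ge1$ can be rounded down. Mixing time zero forces $d_x=1$, where there is only one control and the regret is zero.

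\begin{theorem}[Regret against mixing simplex-LDCs]\label{thm:main}
Under Assumption~\ref{asm}, Algorithm~\ref{alg} with $\eta=\frac{2}{3L\tau}\sqrt{d_y/(d_xT)}$ plays only controls in $\Delta$, and
\[
\mathrm{Reg}_T(\pi)\le128\,L\,\tau^2\sqrt{d_xd_yT}\qquad\text{for every }\pi\in\Pi_\tau .
\]
\end{theorem}

\subsection{Our Algorithm}

Define
\[
F=(1-\alpha)A,\qquad G_i=\alpha CF^{i-1}B(I-v\one^\top)\quad(i\ge1),\qquad \bar\lambda_{t,i}=\prod_{j=1}^i(1-\gamma_{t-j})\quad(0\le i<t),
\]
so that $\bar\lambda_{t,0}=1$. Let $\bar x_t$ be the state under the constant control $v$. The \emph{signal} is $o_t=C\bar x_t\in\Delta^{d_y}$. We stack the signals with weights $\omega_i=2^{-\lceil i/\tau\rceil}$:
\begin{equation}\label{eq:z}
z_t=\big(\omega_0\bar\lambda_{t,0}\,o_t,\ \omega_1\bar\lambda_{t,1}\,o_{t-1},\ \dots,\ \omega_{t-1}\bar\lambda_{t,t-1}\,o_1,\ 0,\dots,0\big)\in\R^{d_yT}.
\end{equation}
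The first block is $o_t$, so $z_t\ne0$. Moreover,
\begin{equation}\label{eq:W}
\|z_t\|_2^2\le\sum_{i\ge0}\omega_i^2=1+\frac\tau3\le W:=\frac{4\tau}3 .
\end{equation}

\begin{algorithm}[ht]
\caption{Control by parameter projection}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A,B,C,\alpha$, mixing parameter $\tau$, horizon $T$, step size $\eta$.
\STATE Set $\tilde M_1=0\in\R^{d_x\times d_yT}$.
\FOR{$t=1,\dots,T$}
\STATE Observe $y_t,\gamma_t$. Recover $o_t=y_t-\sum_{i=1}^{t-1}\bar\lambda_{t,i}G_iu_{t-i}$ and form $z_t$ by \eqref{eq:z}.\label{line:signal}
\STATE Set $M_t=\Proj_{\M(z_t)}(\tilde M_t)$ and play $u_t=M_tz_t$.
\STATE Take a subgradient $(g_t^y,g_t^u)$ of $c_t$ at $(y_t,u_t)$ with entries in $[-L,L]$.
\STATE Let $V_{t,0}=g_t^uz_t^\top$ and $V_{t,i}=\bar\lambda_{t,i}G_i^\top g_t^y\,z_{t-i}^\top$ for $1\le i<t$.
\STATE Set $\tilde M_{t+1}=M_t-\eta\sum_{i=0}^{t-1}V_{t,i}$.
\ENDFOR
\end{algorithmic}
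\end{algorithm}

The parameter has $T$ blocks, whereas that of \citet{lu2025} has $\tilde O(\tau)$. The algorithm still runs in polynomial time. Once the $G_i$ are computed, a round takes one subgradient query, one projection onto $\Delta$, and $O(d_xd_yT^2)$ further arithmetic operations.

\subsection{Proof Overview}

Three facts put the problem in the form of Lemma~\ref{lem:ogd}.
\begin{enumerate}
\item Line~\ref{line:signal} recovers the signal, because the observations are affine in the controls with coefficients $\bar\lambda_{t,i}G_i$ (Lemma~\ref{lem:signal}).
\item Each $\pi\in\Pi_\tau$ has a matrix $M^\pi$ of norm $O(\sqrt{d_y\tau})$ with $u_t(\pi)=M^\pi z_t$ for all $t\le T$ (Lemma~\ref{lem:rep}). Since $\pi$ plays valid controls, $M^\pi$ lies in every $\M(z_t)$.
\item The coefficients satisfy $\sum_i i\|G_i\|_{1\to1}=O(\tau)$ (Lemma~\ref{lem:memory}).
\end{enumerate}
The subgradient inequality at the point actually played then gives
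\[
\mathrm{Reg}_T(\pi)\le\sum_{t=1}^T\sum_{i=0}^{t-1}\langle V_{t,i},M_{t-i}-M^\pi\rangle .
\]
The costs are never evaluated outside their domain, which is why no surrogate loss appears.

\section{Specializing to Markov Policies}\label{sec:markov}

Static feedback needs no separate controller or analysis.

\begin{corollary}[Regret against Markov policies]
The bound of Theorem~\ref{thm:main} holds against every policy $u_t=Ky_t$ with $K\in\mathbb S^{d_x,d_y}$ for which $\mathbb A_K=(1-\alpha)A+\alpha BKC$ has mixing time at most $\tau$.
\end{corollary}

\begin{proof}
This policy is the simplex-LDC $\pi=(v\one^\top,0,0,K)$. For $(p,q)\in\X$ we have $\Acl^\tau(p,q)=(\mathbb A_K^\tau p,v)$, and $\mathbb A_K^\tau p$ is within $\ell_1$ distance $1/4$ of the stationary distribution of $\mathbb A_K$. Hence $\pi\in\Pi_\tau$.
\end{proof}

Theorem~11 of \citet{lu2025} states the rate $\tilde O(L\tau^4d_x^{6.5}\sqrt T)$ for this class and for their own algorithm. The corollary obtains a better rate with ours, and makes no claim about theirs.

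\section{Conclusion}

When the constraint is imposed on the parameter, partially observed control of population dynamics becomes an online linear problem on changing convex sets. One application of the gradient descent inequality then covers both dynamic and Markov comparators, and removes the logarithmic factors. We have not tried to optimize the powers of $\tau$ and of the dimensions.

\appendix

\section{Proof of Lemma~\ref{lem:ogd}}

\begin{proof}
Let $\delta_t=\|M_{t+1}-M_t\|$. As $M^\star\in\M_{t+1}$, the optimality condition for the projection gives
\[
\eta\langle V_t,M_{t+1}-M^\star\rangle\le\langle M_t-M_{t+1},M_{t+1}-M^\star\rangle
=\tfrac12\big(\|M_t-M^\star\|^2-\|M_{t+1}-M^\star\|^2-\delta_t^2\big).
\]
By Cauchy--Schwarz and the triangle inequality,
\[
\sum_{i=0}^{t-1}\langle V_{t,i},M_{t-i}-M_{t+1}\rangle\le\sum_{i=0}^{t-1}\kappa_i(\delta_{t-i}+\dots+\delta_t).
\]
Divide the first inequality by $\eta$, add the second, and sum over $t$. Each product $\kappa_i\delta_r$ occurs for at most $i+1$ values of $t$, so
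\[
\sum_{t=1}^T\sum_{i=0}^{t-1}\langle V_{t,i},M_{t-i}-M^\star\rangle\le\frac{\|M_1-M^\star\|^2}{2\eta}+\sum_{t=1}^T\Big(S\delta_t-\frac{\delta_t^2}{2\eta}\Big).
\]
Each term of the last sum is at most $\eta S^2/2$. Finally $\|M_1-M^\star\|\le\|M^\star\|$, because $M_1$ is the projection of $0$ onto a convex set containing $M^\star$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We use two elementary facts. First, the differences of distributions form the set
\[
\D:=\Delta-\Delta=\{a\in\R^{d_x}:\one^\top a=0,\ \|a\|_1\le2\}.
\]
For the nontrivial inclusion, add $(1-\|a\|_1/2)v$ to both the positive and the negative part of $a$. Second, for any square matrix $X$, induction on $t$ shows that
\begin{equation}\label{eq:unroll}
e_1=0,\quad e_{t+1}=(1-\gamma_t)(Xe_t+b_t)\qquad\Longrightarrow\qquad e_t=\sum_{i=1}^{t-1}\bar\lambda_{t,i}X^{i-1}b_{t-i}.
\end{equation}

\subsection{Recovering the Signals}

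\begin{lemma}[Signal recovery]\label{lem:signal}
For any controls $u_1,\dots,u_{t-1}\in\Delta$, the resulting observation is $y_t=o_t+\sum_{i=1}^{t-1}\bar\lambda_{t,i}G_iu_{t-i}$.
\end{lemma}

\begin{proof}
The disturbances cancel in $e_t=x_t-\bar x_t$, which satisfies \eqref{eq:unroll} with $X=F$ and $b_t=\alpha B(u_t-v)=\alpha B(I-v\one^\top)u_t$. Multiply by $C$.
\end{proof}

By induction on $t$, Algorithm~\ref{alg} therefore computes the true signal $o_t$ and plays $u_t\in\Delta$.

\subsection{Exact Representation of Simplex-LDCs}

\begin{lemma}[Representation]\label{lem:rep}
For each $\pi\in\Pi_\tau$ there is a matrix $M^\pi$ with $\|M^\pi\|\le8\sqrt{d_yW}$ and $u_t(\pi)=M^\pi z_t$ for all $t\le T$.
\end{lemma}

\begin{proof}
Let $R=[\,D_\pi C\ \ C_\pi\,]$, so that $u_t(\pi)=R\xi_t$ and $R\X\subseteq\Delta$. An affine map on $\Delta^{d_y}$ extends uniquely to a linear one, so we can define matrices $N_0$ and $P$ by
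\[
N_0o=C_\pi v+D_\pi o\in\Delta,\qquad Po=\big(\alpha B(N_0o-v),\ A_\pi v+B_\pi o-v\big)\in\D\times\D\qquad(o\in\Delta^{d_y}).
\]
Compare $\xi_t$ with $\bar\xi_t=(\bar x_t,v)$. We have $\bar\xi_1=\xi_1$ and
\[
\bar\xi_{t+1}=(1-\gamma_t)(F\bar x_t+\alpha Bv,\ v)+\gamma_t(w_t,v)=(1-\gamma_t)(\Acl\bar\xi_t-Po_t)+\gamma_t(w_t,v).
\]
Subtracting this from \eqref{eq:loop} shows that $e_t=\xi_t-\bar\xi_t$ satisfies \eqref{eq:unroll} with $X=\Acl$ and $b_t=Po_t$. Since $R\bar\xi_t=N_0o_t$,
\[
u_t(\pi)=\sum_{i=0}^{t-1}\bar\lambda_{t,i}N_io_{t-i},\qquad N_i=R\Acl^{i-1}P\quad(i\ge1).
\]
Thus $u_t(\pi)=M^\pi z_t$ for $M^\pi=[\,N_0/\omega_0\ \cdots\ N_{T-1}/\omega_{T-1}\,]$.

It remains to bound the norm. The set $\D\times\D=\X-\X$ is mapped into itself by $\Acl$, and into $\D$ by $R$. By Definition~\ref{def:mix}, $\Acl^\tau$ sends each of its points to a pair of zero-sum vectors of total $\ell_1$ norm at most $1/2$, hence into $\frac14(\D\times\D)$. The columns of $P$ lie in $\D\times\D$, so for $i\ge1$,
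\[
\|N_i\|_{1\to1}\le2\cdot4^{-\lfloor(i-1)/\tau\rfloor}=8\omega_i^2 .
\]
Also $\|N_0\|_{1\to1}=1\le8\omega_0^2$. Each $N_i$ has $d_y$ columns, so $\|M^\pi\|^2\le64d_y\sum_i\omega_i^2\le64d_yW$ by \eqref{eq:W}.
\end{proof}

\subsection{Bounding the Memory}

\begin{lemma}[Memory]\label{lem:memory}
If $\Pi_\tau$ is nonempty, then $\sum_{i\ge1}i\|G_i\|_{1\to1}\le16\tau/3$.
\end{lemma}

\begin{proof}
Fix $\pi\in\Pi_\tau$, write $\xi^\star=(x^\star,s^\star)$, and let $\theta=(1-\alpha)^\tau$. For $(p,q)\in\X$, the first block of $\Acl(p,q)$ is $Fp+\alpha Bu$ for some $u\in\Delta$, so it is coordinatewise at least $Fp$. As $F$ has nonnegative entries, induction shows that the first block of $\Acl^\tau(p,q)$ is at least $F^\tau p$. These two vectors have total mass $1$ and $\theta$, so their $\ell_1$ distance is $1-\theta$. Hence $\|F^\tau p-x^\star\|_1\le5/4-\theta$, and for all $p,p'\in\Delta$,
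\[
\|F^\tau(p-p')\|_1\le\min\{5/2-2\theta,\ 2\theta\}\le5/4 .
\]
Since $F$ preserves zero-sum vectors, $F^\tau\D\subseteq\frac58\D$. Also $F\D\subseteq(1-\alpha)\D$. The columns of $B(I-v\one^\top)$ lie in $\D$ and $\|C\|_{1\to1}=1$, so
\[
\|G_{j+k+1}\|_{1\to1}\le2\alpha(1-\alpha)^j(5/8)^{\lfloor k/\tau\rfloor}\qquad(j,k\ge0).
\]
Sum over $j$ and $k$. On the left, $G_i$ occurs exactly $i$ times. On the right, $\sum_j\alpha(1-\alpha)^j\le1$ and $\sum_k(5/8)^{\lfloor k/\tau\rfloor}=8\tau/3$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\pi\in\Pi_\tau$. Lemma~\ref{lem:signal} applies both to the algorithm and to $\pi$, with the same signals. Together with convexity and Lemma~\ref{lem:rep}, it gives
\begin{align*}
c_t(y_t,u_t)-c_t(y_t(\pi),u_t(\pi))
&\le\langle g_t^u,u_t-u_t(\pi)\rangle+\sum_{i=1}^{t-1}\bar\lambda_{t,i}\big\langle G_i^\top g_t^y,\ u_{t-i}-u_{t-i}(\pi)\big\rangle\\
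&=\sum_{i=0}^{t-1}\langle V_{t,i},M_{t-i}-M^\pi\rangle .
\end{align*}
Apply Lemma~\ref{lem:ogd} with $M^\star=M^\pi$, with $\M_t=\M(z_t)$ for $t\le T$, and with $\M_{T+1}$ the whole space. These sets contain $M^\pi$ because $M^\pi z_t=u_t(\pi)\in\Delta$. By \eqref{eq:W} and $\|G_i^\top g_t^y\|_\infty\le L\|G_i\|_{1\to1}$, we may take
\[
\kappa_0=L\sqrt{d_xW},\qquad \kappa_i=L\sqrt{d_xW}\,\|G_i\|_{1\to1}\quad(i\ge1).
\]
Lemma~\ref{lem:memory} and $i+1\le2i$ for $i\ge1$ give
\[
\sum_{i\ge0}(i+1)\kappa_i\le L\sqrt{d_xW}\,\Big(1+\frac{32\tau}3\Big)\le S:=12L\tau\sqrt{d_xW}.
\]
Let $\rho=8\sqrt{d_yW}\ge\|M^\pi\|$. The step size in the theorem equals $\rho/(S\sqrt T)$, so
\[
\mathrm{Reg}_T(\pi)\le\frac{\rho^2}{2\eta}+\frac{\eta S^2T}2=\rho S\sqrt T=96L\tau W\sqrt{d_xd_yT}=128L\tau^2\sqrt{d_xd_yT}.\qedhere
\]
\end{proof}

\end{document}
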